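# Optimal Coresets for Imbalanced Point Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coresets for fitting $k$ centers to $n$ points in $\mathbb R^d$, where the sum of distances in each cluster is divided by the squared logarithm of its size. Denisov, Feldman, Dolev and Segal stated a coreset of size roughly $kd^3\log^4(n)/\varepsilon^2$ for this loss. For constant failure probability, we compute in $O(ndk)$ time a positively weighted coreset of size
$$O\Big(k^2m\,\frac{\log^2n}{\log^2m}\Big),\qquad m=\Theta\Big(\frac{d\log(2k\log n)}{\varepsilon^2}\Big).$$
Among weighted subsets of the input, this is optimal up to an absolute constant for all $k\ge2$, $d\ge9$, $\varepsilon\le2^{-11}$ and all sufficiently large $n$. We also show that the earlier bound is false for large $k$, even for coresets with arbitrary points and signed weights. Like the earlier analysis, ours evaluates the coreset with the cluster sizes of the input. We prove that using the coreset's own cluster sizes instead may require $n-1$ points.

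## 1 Introduction

When clusters have very different sizes, $k$-median and $k$-means tend to split a large cluster rather than detect a small one. One remedy is to discount the cost of each cluster by a function of its size. The resulting loss jumps whenever a point changes cluster, so the usual bounds for compressing the input do not apply to it.

**Previous work.** Denisov, Feldman, Dolev and Segal [1] proposed dividing the cost of a cluster of size $x$ by $\log^2(x+1)$. Their main theorem states that an $\varepsilon$-coreset of size
$$O\Big(\frac{kd^3\log k\,\log^4n}{\varepsilon^2}\big(\log(\log k\log n)+\log(1/\delta)\big)\Big)\tag{1}$$
can be computed, with probability $1-\delta$, in $O(ndk\log(1/\delta))$ time. Their algorithm returns a subset of the input whose weights may be negative. We know of no later upper bound for this loss, and of no lower bound.

Coresets are also known for weighted centers [2], min-sum clustering [3], and clustering with prescribed cluster sizes. For the last problem, a size that is near-linear in $k$ and independent of $d$ and $n$ was recently obtained [4]. In these problems the assignment is chosen to minimize the loss, while here each point must go to its nearest center. Our lower bounds rule out an analogue of [4].

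The general sensitivity framework [5–7] does apply, with total sensitivity $O(k\log^2n)$ and dimension $O(kd\log k)$. For constant $\delta$ it gives a bound larger than ours by a factor of order $\log k\cdot\log^2m$.

**Novelty.** We reduce $d^3\log^4n$ to $d\log^2n$, correct the dependence on $k$, and prove a lower bound that matches every logarithmic factor.

The upper bound combines standard $k$-median sensitivities [5,6] and chaining with a separate, deterministic treatment of small clusters. The lower bound starts from the dyadic set systems used for $\varepsilon$-nets and VC-dimension [8–10]. We take products of these systems and analyze them with the complex Riesz product of Halász [11]. We then embed them so that even signed weights cannot exploit the given cluster sizes.

### 1.1 Paper structure

Section 1.2 defines the loss, and Section 1.3 explains how it must be evaluated on a coreset. Section 2 states the results, Section 3 concludes, and Section 4 lists limitations. Appendix A gives the algorithm and Appendix B analyzes it. Appendix C proves the matching lower bound. Appendix D treats coresets that need not be subsets of the input.

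### 1.2 Objective functions

**Notations.** The input is a set $P\subset\mathbb R^d$ of $n\ge2$ points. We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the standard basis. For $x>0$ put
$$\omega(x):=1/\log^2(x+1).$$
We set $\omega(0):=0$; no result depends on this choice. For a real function $\phi$ on a finite set and a subset $R$, put $\phi(R):=\sum_{x\in R}\phi(x)$.

A *query* is a tuple $Q=(q_1,\dots,q_k)$ of distinct points of $\mathbb R^d$. The center nearest to $x$ is $Q(x)$, with ties resolved by the least index. The clusters are $P_i:=\{p\in P:Q(p)=q_i\}$, and $n_Q(x):=|P_i|$ when $Q(x)=q_i$. The $k$-median cost is $\operatorname{cost}(P,Q):=\sum_{p\in P}\|p-Q(p)\|$, and likewise for any number of centers.

**Definition 1 (Relaxed loss function [1]).** The relaxed loss of a query $Q$ is
$$\tilde\ell(P,Q):=\sum_{p\in P}\omega(n_Q(p))\,\|p-Q(p)\|.$$

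Since $\omega$ is decreasing on $(0,\infty)$,
$$\omega(n)\operatorname{cost}(P,Q)\le\tilde\ell(P,Q).\tag{2}$$

### 1.3 Motivation

The definitions in [1] do not specify which cluster sizes appear in the loss of a weighted data set. The proof there uses those of the input. One might prefer the number, or the total weight, of the coreset points in each cluster. The following lemma, proved in Appendix D, excludes every such choice.

**Lemma 1.** Let $k=d=2$, $\varepsilon\le1/3$ and $n\ge2$. There is a set $P$ of $n$ points with the following property. Let $C\subset\mathbb R^2$ be finite and $w:C\to\mathbb R$. Suppose that, for every query $Q$,
$$\sum_{i=1}^2\psi_i\sum_{c\in C_i}w(c)\|c-q_i\|\in(1\pm\varepsilon)\,\tilde\ell(P,Q),$$
where $(C_1,C_2)$ is the partition of $C$ induced by $Q$, and the numbers $\psi_i$ depend only on $(C,w)$ and this partition. Then $|C|\ge n-1$.

We therefore use the cluster sizes of the input.

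## 2 Theoretical results

**Definition 2 ($\varepsilon$-coreset).** For a finite $C\subset\mathbb R^d$ and $w:C\to\mathbb R$, let
$$\tilde\ell_P((C,w),Q):=\sum_{c\in C}w(c)\,\omega(n_Q(c))\,\|c-Q(c)\|.$$
The pair $(C,w)$ is an *$\varepsilon$-coreset* of $P$ if $|\tilde\ell(P,Q)-\tilde\ell_P((C,w),Q)|\le\varepsilon\,\tilde\ell(P,Q)$ for every query $Q$.

Throughout, $\varepsilon\in(0,1)$, $\delta\in(0,1/10]$, and
$$m:=\frac1{\varepsilon^2}\Big(d\log(2k\log n)+\frac{\log(1/\delta)}k\Big),\qquad \Lambda:=\frac{\omega(m)}{\omega(n)}=\frac{\log^2(n+1)}{\log^2(m+1)}.\tag{3}$$

### 2.1 Main results

Our main theorem is proved in Appendix B.

**Theorem 1.** There is an $O(ndk\log(1/\delta))$-time algorithm that returns $C\subseteq P$ and $w:C\to[1,\infty)$ such that, with probability at least $1-\delta$, the pair $(C,w)$ is an $\varepsilon$-coreset of $P$ and
$$|C|\in O(k^2m\Lambda)=O\Big(\frac{k\log^2n}{\varepsilon^2\log^2(m+1)}\big(kd\log(2k\log n)+\log(1/\delta)\big)\Big).$$

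The matching lower bound is proved in Appendix C. In it, $m$ and $\Lambda$ are taken with $\delta=1/10$.

**Theorem 2.** For every integer $j\ge1$ there are $c_j>0$ and $n_j$ such that the following holds. Let $k\ge2$, $d\ge4j+5$ and $n\ge n_j$, and suppose that
$$(d\log\log n)^{-j/2}\le\varepsilon\le2^{-3j-8},\qquad kd/\varepsilon\le2^{\sqrt{\log n}}.$$
Then there is a set $P\subset\mathbb R^d$ of $n$ points for which every $\varepsilon$-coreset $(C,w)$ with $C\subseteq P$ and real weights has $|C|\ge c_jk^2m\Lambda$.

Take $j=1$, and fix any $k\ge2$, $d\ge9$ and $\varepsilon\le2^{-11}$. For all sufficiently large $n$, the optimal worst-case size of a subset coreset is then
$$\Theta\Big(\frac{k^2d}{\varepsilon^2}\cdot\frac{\log^2n\,\log\log n}{(\log\log\log n)^2}\Big),$$
with absolute constants.

The factor $k^2\log^2n$ is needed even when the coreset may use new points; see Appendix D.

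**Theorem 3.** Let $k\ge2$, $d\ge3$, $\varepsilon\le1/20$ and $n\ge(k/\varepsilon)^4$. There is a set $P\subset\mathbb R^d$ of $n$ points for which every $\varepsilon$-coreset has size $\Omega(k^2\log^2(n)/\varepsilon)$.

For $k\ge2$, the ratio of the expression in (1) to that in Theorem 1 is $\Omega(d^2\log^2n\,\log^2m/k)$. So Theorem 1 gives the smaller bound whenever $k=o(d^2\log^2n\,\log^2m)$.

For large $k$ the bound (1) is false. Take $d=3$, $\varepsilon=1/20$, $\delta=1/10$ and $k=\lceil\log^3n\rceil$. Then (1) is $O(\log^7n\,(\log\log n)^2)$, whereas Theorem 3 requires $\Omega(\log^8n)$ points. The proof in [1] compares a point with its reference center as if the two were always assigned to the same query center, which they need not be.

Such a comparison can be made valid if the cluster sizes are supplied in more detail. The resulting size is smaller than (1) by a factor $\Omega(d^2\log^2n)$ for all $k\ge2$. The proof is in Appendix B.

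**Theorem 4.** In $O(ndk\log(1/\delta))$ time one can compute a partition of $P$ into $O(k\log n)$ groups $G$, a ball $D_G\supseteq G$ for each group, and a positively weighted subset $(C,w)$ of $P$, such that the following holds with probability at least $1-\delta$. We have $|C|\in O(km\Lambda)$, and for every query $Q$,
$$\sum_{i=1}^k\omega(|P_i|)\sum_G\Big(|G\cap P_i|\operatorname{dist}(q_i,D_G)+\sum_{c\in C\cap G\cap P_i}w(c)\big(\|c-q_i\|-\operatorname{dist}(q_i,D_G)\big)\Big)$$
lies in $(1\pm\varepsilon)\,\tilde\ell(P,Q)$.

## 3 Conclusion

In the range of Theorem 2, the optimal size of a subset coreset for the relaxed loss is $\Theta(k^2m\Lambda)$. Independent sampling with positive weights attains it. The coreset's own cluster sizes cannot replace those of the input, while the finer counts $|G\cap P_i|$ save a factor of $k$.

## 4 Future work and limitations

Optimality up to constants is proved only for subsets of the input, and only in the range of Theorem 2. For coresets with arbitrary points, Theorems 1 and 3 leave a gap of at most $O(d\log(k\log n)/\varepsilon)$ for constant $\delta$. Better bounds may hold in small dimension.

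Evaluating the coreset requires the cluster sizes of the input. By Lemma 1, removing this requirement calls for a different loss or a different kind of guarantee.

## References

1. Denisov, D., Feldman, D., Dolev, S., Segal, M.: Provable imbalanced point clustering. arXiv:2408.14225 (2024)
2. Feldman, D., Schulman, L.J.: Data reduction for weighted and outlier-resistant clustering. SODA (2012)
3. Dallal, A., Krauthgamer, R.: Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920 (2026)
4. Prabhu, M., Schwiegelshohn, C., Shyam, S., Waingarten, E.: Coresets for capacitated clustering via dual concentration. arXiv:2611.09600 (2026)
5. Langberg, M., Schulman, L.J.: Universal $\varepsilon$-approximators for integrals. SODA (2010)
6. Feldman, D., Langberg, M.: A unified framework for approximating and clustering data. STOC (2011)
7. Feldman, D., Schmidt, M., Sohler, C.: Turning big data into tiny data. SIAM J. Comput. 49(3) (2020)
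8. Pach, J., Tardos, G.: Tight lower bounds for the size of epsilon-nets. J. Amer. Math. Soc. 26 (2013)
9. Kupavskii, A., Mustafa, N.H., Pach, J.: New lower bounds for $\varepsilon$-nets. SoCG (2016)
10. Csikós, M., Kupavskii, A., Mustafa, N.H.: Optimal bounds on the VC-dimension. arXiv:1807.07924 (2018)
11. Halász, G.: On Roth's method in the theory of irregularities of point distributions. Recent Progress in Analytic Number Theory, vol. 2 (1981)
12. Wei, D.: A constant-factor bi-criteria approximation guarantee for $k$-means++. NIPS (2016), arXiv:1605.04986
13. Chen, K.: On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. SIAM J. Comput. 39(3) (2009)
14. Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18 (1995)
15. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
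16. Massart, P.: About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab. 28(2) (2000)

## A Algorithms

We start from a rough $k$-median solution. The next claim follows from Corollary 1 of [12], with exponent $1$ and oversampling factor $2$, and Markov's inequality. For $k=1$, use Lemma 1 of [12].

**Claim 1 ([12]).** If $n>2k$, one can compute in $O(ndk)$ time a set $B$ of at most $2k$ points such that, with probability at least $1/2$, $\operatorname{cost}(P,B)\le22\operatorname{cost}(P,Q)$ for every query $Q$.

**Algorithm 1: Coreset$(P,k,\delta,\varepsilon)$**

1. If $n\le\max\{m,2k\}$, return $P$ with unit weights.
2. Run the algorithm of Claim 1 independently $\lceil\log(3/\delta)\rceil$ times. Let $B$ be the cheapest output, and put $\Phi:=\operatorname{cost}(P,B)>0$.
3. Assign each $p\in P$ to a nearest point $b(p)\in B$. Let $P^b$ be the set assigned to $b$.
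4. Set $s(p):=23\big(\|p-b(p)\|/\Phi+1/|P^{b(p)}|\big)$.
5. Set $\mu:=c_0km$, for a sufficiently large absolute constant $c_0$, and $\pi(p):=\min\{1,16\Lambda\mu\,s(p)\}$.
6. Put each $p\in P$ into $C$ independently with probability $\pi(p)$, with weight $w(p):=1/\pi(p)$. Return $(C,w)$.

**Grouped variant.** For Theorem 4 we use Chen's rings [13], and subtract a reference term as in [6,1]. Let $\rho(p)$ be the least number of the form $2^i\Phi/n$, with $i\ge0$ an integer, that is at least $\|p-b(p)\|$. Points with the same pair $(b(p),\rho(p))$ form a group, whose ball has center $b(p)$ and radius $\rho(p)$. Line 4 is replaced by $s(p):=44\rho(p)/\Phi$. If Line 1 applies, we use a single group and any ball containing $P$.

## B Coreset for the relaxed problem

In B.1 and B.2 we assume $n>\max\{m,2k\}$ and fix $B$. Let $P':=\{p\in P:\pi(p)<1\}$. For Algorithm 1 put $g(p,q):=\|p-q\|$. For the grouped variant put
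$$g(p,q):=\|p-q\|-\max\{0,\|b(p)-q\|-\rho(p)\}.$$
In both cases $0\le g(p,q)\le\|p-q\|$.

For a query $Q$ and $\theta\in[0,\infty)^k$, define a function on $P'$ by
$$f_{Q,\theta}(p):=\theta_i\,g(p,q_i)/\pi(p),\qquad\text{where }Q(p)=q_i.$$
Let $F$ consist of those $f=f_{Q,\theta}$ that take values in $[0,1]$ and satisfy $\sum_{p\in P'}\pi(p)f(p)\le\mu$. Note that $0\in F$. The number of real parameters is $D:=k(d+1)$.

### B.1 Bound on the packing numbers

For $S\subseteq P'$, let $M_S(u)$ be the largest number of functions in $F$ whose pairwise distances in $\ell_2(S)$ exceed $u$.

We use Warren's theorem in the form given in [14]: $J\ge D$ real polynomials of degree at most $\Delta$ in $D$ variables have at most $(8e\Delta J/D)^D$ sign patterns in $\{-,0,+\}^J$. The next proof is Dudley's standard separation argument; see [15].

**Lemma 2.** $\ln M_S(u)\in O\big(D\ln(2k(1+|S|/u^2))\big)$.

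*Proof.* Fix $p$ and $\tau$. The center $Q(p)$ is determined by the signs of $\binom k2$ quadratic polynomials in $Q$. The inequality $\theta_ig(p,q_i)>\tau\pi(p)$ is a fixed semialgebraic condition on $\theta_i$, $\|p-q_i\|^2$, $\|b(p)-q_i\|^2$, $\rho(p)$ and $\tau\pi(p)$. Hence the signs of $O(k^2)$ polynomials of degree $O(1)$ in $(Q,\theta)$ determine whether $f_{Q,\theta}(p)>\tau$.

If $u^2\ge|S|$ then $M_S(u)=1$. Otherwise let $\gamma:=u^2/|S|<1$, and take $M$ functions at pairwise distances above $u$. Any two of them satisfy $\sum_S|f-f'|\ge\sum_S(f-f')^2>u^2$. So, for a uniform pair $(p,\tau)\in S\times[0,1]$, exactly one of $f(p),f'(p)$ exceeds $\tau$ with probability above $\gamma$.

By the union bound, some $J=D+\lceil2\ln M/\gamma\rceil$ pairs distinguish all $M$ functions. Warren's theorem gives $M\le(O(k^2J/D))^D$. With $x:=(\ln M)/D$, this reads $e^x\in O(k^2(1+x)/\gamma)$. Since $1+x\le2e^{x/2}$, we get $x\in O(\ln(2k/\gamma))$. ∎

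### B.2 Sampling by sensitivity

Let $S:=C\cap P'$, and put
$$Z:=\sup_{f\in F}\Big|\sum_{p\in S}f(p)-\sum_{p\in P'}\pi(p)f(p)\Big|,\qquad R^2:=\sup_{f\in F}\sum_{p\in S}f(p)^2.$$
We use two standard facts, valid for any family $0\in F\subseteq[0,1]^{P'}$ under independent sampling. Symmetrization and Dudley's entropy bound [15] give
$$\mathbb EZ\in O\Big(\mathbb E\int_0^R\sqrt{\ln M_S(u)}\,du\Big).\tag{4}$$
If $\sum_p\pi(p)f(p)^2\le\mu$ for all $f\in F$, then Talagrand's inequality [16] gives, for every $x>0$ and with probability at least $1-e^{-x}$,
$$Z\in O\big(\mathbb EZ+\sqrt{\mu x}+x\big).\tag{5}$$

**Lemma 3.** Suppose that $g(p,Q(p))\le s(p)\operatorname{cost}(P,Q)$ for all $p$ and $Q$, and that $\sum_ps(p)\le t$, where $1\le t\le132k$. Put $w(p):=0$ for $p\notin C$. With probability at least $1-2\delta/3$, we have $|C|\le32\Lambda\mu t$ and, for every query $Q$,
$$\Big|\sum_{p\in P}(w(p)-1)\,\omega(n_Q(p))\,g(p,Q(p))\Big|\le\varepsilon\,\tilde\ell(P,Q).\tag{6}$$

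*Proof.* All implicit constants in this proof are independent of $c_0$. Let $T:=16\Lambda\mu t$, so that $\mathbb E|C|\le T$. As $m<n$, we have $\Lambda\ge1$ and $T\ge c_0\log(1/\delta)$. By Chernoff's bound, $|C|\le2T$ except with probability $e^{-T/3}\le\delta/3$.

**Bound on $Z$.** Since $\Lambda\le\log^2(n+1)$, definition (3) gives
$$E:=D\ln\big(2k(1+T/\mu)\big)+\ln(3/\delta)\in O(\varepsilon^2km).$$
Let $A^2:=R^2+\mu|S|/T$. Then $1+|S|/u^2\le(1+T/\mu)(1+A^2/u^2)$. By Lemma 2, the integral in (4) is at most a constant times
$$\int_0^A\sqrt{E+D\ln(1+A^2/u^2)}\,du\in O(A\sqrt E).$$
Since $f^2\le f$, we have $R^2\le\mu+Z$, so $\mathbb EA^2\le2\mu+\mathbb EZ$. Thus $\mathbb EZ\in O\big(\sqrt{E(\mu+\mathbb EZ)}\big)$, which implies $\mathbb EZ\in O(\sqrt{\mu E}+E)$.

By (5) with $x=\ln(3/\delta)$, also $Z\in O(\sqrt{\mu E}+E)$ except with probability $\delta/3$. For large $c_0$ this gives $Z\le\varepsilon\mu/2$. Assume this event, fix $Q$, and write $L:=\tilde\ell(P,Q)>0$. Points outside $P'$ contribute nothing to (6).

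**Large clusters.** Call $P_i$ large if $|P_i|\ge m^{1/4}$. Then $\omega(|P_i|)\le16\,\omega(m)$, because $(m^{1/4}+1)^4\ge m+1$. Set $\theta_i:=\mu\,\omega(|P_i|)/L$ for large clusters and $\theta_i:=0$ for the others. For $p\in P'$, (2) gives
$$f_{Q,\theta}(p)\le\frac{16\mu\,\omega(m)\,s(p)\operatorname{cost}(P,Q)}{L\cdot16\Lambda\mu\,s(p)}=\frac{\omega(n)\operatorname{cost}(P,Q)}{L}\le1.$$
Also $\sum_p\pi(p)f_{Q,\theta}(p)\le\mu$, since $g(p,q)\le\|p-q\|$. Hence $f_{Q,\theta}\in F$, and the large clusters together contribute at most $LZ/\mu\le\varepsilon L/2$ to (6).

**Small clusters.** These contain at most $km^{1/4}$ points in total. Each such $p\in P'$ has $|w(p)-1|\le1/\pi(p)$ and $\omega(n_Q(p))\le1$. Its term is therefore at most $\operatorname{cost}(P,Q)/(16\Lambda\mu)\le L/(16\mu\,\omega(m))$ in absolute value. The total is at most
$$\frac{m^{1/4}\log^2(m+1)}{16c_0m}\,L\in O\Big(\frac{L}{c_0\sqrt m}\Big).$$
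Since $m\ge\varepsilon^{-2}$, this is at most $\varepsilon L/2$ for large $c_0$. ∎

### B.3 Proof of Theorems 1 and 4

If Line 1 applies, the output is exact. Its size is $O(km\Lambda)$, because $x\omega(x)$ is bounded below, and increasing up to a constant factor, on $[1,\infty)$.

Otherwise, except with probability $\delta/3$, we have $\Phi\le22\operatorname{cost}(P,Q)$ for all $Q$. Assume this event.

**Theorem 1.** Let $b=b(p)$. For every $p'\in P^b$,
$$\|p-Q(p)\|\le\|p-b\|+\|b-p'\|+\|p'-Q(p')\|.$$
Averaging over $p'$ gives
$$\|p-Q(p)\|\le\|p-b\|+\frac{\Phi+\operatorname{cost}(P,Q)}{|P^b|}\le s(p)\operatorname{cost}(P,Q).$$
Moreover, $\sum_ps(p)\le23(2k+1)\le69k$. Lemma 3 with $t=69k$ gives size $O(k^2m\Lambda)$, and (6) is the coreset property.

**Theorem 4.** The triangle inequality gives $g(p,Q(p))\le2\rho(p)\le s(p)\operatorname{cost}(P,Q)$. Since $\rho(p)\le2\|p-b(p)\|+\Phi/n$, we have $\sum_ps(p)\le132$. Lemma 3 with $t=132$ gives size $O(km\Lambda)$, and the left side of (6) is exactly the error of the stated estimate. As $\|p-b(p)\|\le\Phi$, there are at most $2k(\lceil\log n\rceil+1)$ groups.

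**Running time.** Line 2 takes $O(ndk\log(1/\delta))$ time and the other lines take $O(ndk)$. Finding all $\rho(p)$ by doubling takes $O\big(\sum_pn\rho(p)/\Phi\big)=O(n)$ steps. ∎

## C Matching lower bound

### C.1 A hard set system

Fix integers $j\ge1$ and $d\ge4j+5$. Parts (i) and (ii) of the next lemma are a version of the constructions in [8–10]. Part (iii) uses the method of Halász [11].

**Lemma 4.** For all integers $a,h\ge1$ there are a set $V=V(a,h)\subset[0,\infty)^{4a}$ of $ah2^{h-1}$ points and a family of subsets of $V$, called *ranges*, with the following properties.

(i) Each range $R$ has at most $ah$ points. There is $y\in[0,\infty)^{4a}$ with $\langle y,v\rangle\le4$ for $v\in R$ and $\langle y,v\rangle\ge d$ for $v\in V\setminus R$.

(ii) Every $U\subseteq V$ is a disjoint union of $2^h$ ranges, some possibly empty.

(iii) There is a random range $Y$ such that every $\phi:V\to\mathbb R$ satisfies $\mathbb E|\phi(Y)|\ge\|\phi\|_1/(2^{h+2}\sqrt{ah})$.

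*Proof.* The elements of $V$ are the edges of $a$ disjoint copies of the cube $\{0,1\}^h$. The *route* from $\alpha$ to $\beta$ in a cube replaces $\alpha_i$ by $\beta_i$ for $i=1,\dots,h$, in this order. It *collects* the edges that it traverses from $0$ to $1$. A range is the set collected by choosing one route in each copy.

(i) The size bound is immediate. Consider an edge in direction $i$ whose other coordinates are $z_l$, $l\ne i$. It is collected exactly when $\beta$ begins with $z_1\cdots z_{i-1}1$ and $\alpha$ ends with $0z_{i+1}\cdots z_h$.

Let $t_1$ be the integer with binary expansion $\beta$, and $t_2$ the integer whose expansion is $\alpha$ reversed. The condition becomes $t_1\in[l_1,u_1]$ and $t_2\in[l_2,u_2]$, for two integer intervals that determine the edge. Represent the edge by $(d^{l_1},d^{-u_1},d^{l_2},d^{-u_2})$ in the four coordinates of its copy, with zeros elsewhere. In these coordinates let $y=(d^{-t_1},d^{t_1},d^{-t_2},d^{t_2})$. The four terms of $\langle y,v\rangle$ are integer powers of $d$, and all are at most $1$ exactly when $v$ is collected.

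(ii) From a start $\alpha\in\{0,1\}^h$, walk in every copy as follows. At step $i$, inspect the incident edge in direction $i$, and traverse it if and only if it belongs to $U$. Let $R(U,\alpha)\subseteq U$ be the collected range.

Each step permutes the vertices of each cube. So, for every edge in direction $i$, exactly one start is at its $0$-end before step $i$. Hence the $2^h$ ranges $R(U,\alpha)$ partition $U$.

(iii) Take $Y=R(U,\alpha)$, with $U$ and $\alpha$ uniform and independent. Let $\xi_v=1$ if $v\in U$ and $\xi_v=-1$ otherwise. Let $\sigma_v$ be the sign of $\phi(v)$, and put
$$\Psi_\tau:=\prod_{v\text{ inspected}}(1+\tau\sigma_v\xi_v),$$
a product over $ah$ distinct edges.

For real $|\tau|<1$, consider the biased law in which each $v$ belongs to $U$ independently with probability $(1+\tau\sigma_v)/2$. Under it, the probability of each outcome of the walks is multiplied by $\Psi_\tau$. By (ii), the mean of $\phi(Y)$ given $U$ is $2^{-h}\phi(U)$. Therefore
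$$\mathbb E[\Psi_\tau\,\phi(Y)]=2^{-h-1}\big(\phi(V)+\tau\|\phi\|_1\big).$$
Both sides are polynomials in $\tau$, so the identity also holds at $\tau=\sqrt{-1}/\sqrt{ah}$. There $|\Psi_\tau|=(1+1/(ah))^{ah/2}<2$. Taking imaginary parts proves (iii). ∎

For positive integers $a'\le a\le(d-1)/(4j+4)$ and $h,h'$, let
$$X:=V(a,h)\times V(a',h')^j\subset\mathbb R^{d-1},$$
with unused coordinates set to zero. Define
$$r:=a'h',\quad\lambda:=ahr^j,\quad W:=2^{h+jh'},\quad N:=|X|=\frac{\lambda W}{2^{j+1}},\quad\gamma:=\frac1{8^{j+1}r^{j/2}}.$$

**Lemma 5.** Let $1\le\kappa\le2^h$ be an integer, and let $\phi:X\to\mathbb R$ satisfy $\|\phi\|_1\ge N/2$. There are at most $\kappa$ disjoint sets $R_i\subseteq X$, each of size at most $\lambda$, such that all $\phi(R_i)$ have the same sign and
$$|\phi(R_i)|\ge\gamma\lambda/2,\qquad\sum_i|\phi(R_i)|\ge\gamma\kappa\lambda/2.$$
For each $i$ there is $y_i$ with $\langle y_i,x\rangle\le d-1$ on $R_i$ and $\langle y_i,x\rangle\ge d$ on $X\setminus R_i$.

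*Proof.* Let $Y=Y_1\times\dots\times Y_j$ be a product of independent random ranges of $V(a',h')$ from Lemma 4(iii). Applying that inequality to one factor at a time gives
$$\mathbb E\sum_{v\in V(a,h)}|\phi(\{v\}\times Y)|\ge\frac{N/2}{(2^{h'+2}\sqrt r)^j}=2\gamma\lambda2^h.$$
Fix $Y$ for which the sum is at least this large. There are then a sign $\sigma$ and a set $U\subseteq V(a,h)$ with $\sigma\phi(U\times Y)\ge\gamma\lambda2^h$.

By Lemma 4(ii), $U\times Y$ splits into $2^h$ products of ranges, each of size at most $\lambda$. The $\kappa$ products with the largest values of $\sigma\phi$ have total value at least $\gamma\kappa\lambda$. Discarding those of value below $\gamma\lambda/2$ loses at most $\gamma\kappa\lambda/2$. For each remaining product, concatenate the $j+1$ vectors from Lemma 4(i), and use $4(j+1)\le d-1$. ∎

### C.2 Proof of Theorem 2

**Parameters.** Implicit constants may depend on $j$, and $n$ is large in terms of $j$. Put $K:=\lceil k/6\rceil$ and $\kappa:=\lfloor k/2\rfloor$. Then
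$$3(K-1)+1+\kappa\le k.\tag{7}$$
The hypotheses give $\log(m+1)\le3\sqrt{\log n}$, so $(\log n)/9\le\Lambda\le\log^2(n+1)$. Set
$$a:=\Big\lfloor\frac{d-1}{4j+4}\Big\rfloor,\qquad r_0:=\Big(\frac{2^{-3j-8}}\varepsilon\Big)^{2/j},\qquad h_0:=\Big\lfloor\frac{\log(\Lambda/8)}{2j}\Big\rfloor,$$
$$a':=\min\{a,\lfloor r_0\rfloor\},\qquad h':=\min\{h_0,\lfloor r_0/a'\rfloor\},\qquad h:=\lfloor\log(\kappa\Lambda/4)\rfloor-jh'.$$
We have $1\le r_0\le d\log\log n$ and $r\le r_0$. The latter implies $\varepsilon\le\gamma/32$.

If $h'=\lfloor r_0/a'\rfloor$, then $r\ge r_0/2$. Otherwise $r_0/a'\ge2$, so $a'=a$ and $r=ah_0\in\Omega(d\log\log n)$. In both cases $r\in\Omega(r_0)$. Also,
$$\log\kappa+\tfrac12\log(\Lambda/8)\le h\le2\log(2k\log n).$$
Consequently $2^h\ge\kappa$, $W\ge2\kappa$, $\kappa\Lambda/8<W\le\kappa\Lambda/4$, $\lambda\le m$ and $\lambda\in\Omega(m)$. Thus $KN\in\Omega(k^2m\Lambda)$, and it suffices to prove $|C|\ge KN/2$.

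Both $K$ and $N$ are at most $2^{O(\sqrt{\log n})}$. Hence $H:=\lfloor n/K\rfloor-N$ satisfies $H\ge\sqrt n$ and $H\ge2N^2$. So $\omega(H)\le4\omega(n)$, and
$$W\omega(H)\le\kappa\,\omega(m)\le\kappa\,\omega(\lambda),\qquad\omega(H)\le\omega(\lambda)/2.\tag{8}$$

**The input.** Let $\eta:=\gamma\,\omega(\lambda)/(25n)$. The set $P$ consists of $K$ *sites*, translated by distinct multiples of $100e_1$. Before translation, each site contains two kinds of points:

- The $N$ points $p_x:=(-1,\eta'x)$ for $x\in X$, where $\eta'>0$ is so small that all $\|\eta'x\|\le\eta$.
- At least $H$ distinct *anchor points* on the arc $\{\eta(e_1\cos t+e_2\sin t):|t|\le\pi/4\}$.

The numbers of anchor points are chosen so that $|P|=n$.

Suppose that $(C,w)$ is an $\varepsilon$-coreset with $C\subseteq P$ and $|C|<KN/2$. Extend $w$ by zero to $P$. Some site contains fewer than $N/2$ points of $C$; use the coordinates of that site. Define
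$$\phi(x):=(1-w(p_x))\,\|p_x\|.$$
Since $1\le\|p_x\|\le2$, we have $\|\phi\|_1\ge N/2$. Let $R_i,y_i$ be given by Lemma 5, and put $\nu:=\sum_i|R_i|\le N$.

**Two queries.** Both queries have a center at $0$. Both have two centers at every other site, at its copies of $0$ and $-e_1$. Further centers are specified below. Any centers left over are placed so far away that they attract no point. By (7), $k$ centers suffice.

For small $\zeta>0$, the query $Q_\zeta$ contains, for each $i$, the reflection $q_i$ of $0$ in the hyperplane $\{A_i=0\}$, where
$$A_i(z):=z_1+1+\zeta\big(\langle y_i,(z_2,\dots,z_d)\rangle/\eta'-d+\tfrac12\big).$$
For small $\zeta$, $A_i$ is positive at $0$ and at the anchor points of the site. Also $A_i(p_x)$ is negative for $x\in R_i$ and positive otherwise. As the $R_i$ are disjoint, the cluster of $q_i$ is exactly $\{p_x:x\in R_i\}$. When $\zeta\to0$, we have $q_i\to-2e_1$ and $\|p_x-q_i\|\to\|p_x\|$.

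The second query $Q'$ removes the same number of points from the cluster of $0$. The anchor points of the site that lie outside $C$ number at least $H-N/2$, and form at most $N/2+1$ runs along the arc. Since $H\ge2N^2$, there is a set $I$ of $\nu$ consecutive anchor points outside $C$.

Let $u$ be the unit vector toward the middle of the arc spanned by $I$. Choose $t\in(0,\eta)$ such that $\langle p,u\rangle>t$ on $I$ and $\langle p,u\rangle<t$ on the other anchor points of the site. The query $Q'$ contains the center $2tu$. Since $\langle p_x,u\rangle<0$ for all $x$, its cluster is exactly $I$.

The cluster of $0$ has the same size in $Q_\zeta$ and $Q'$, and this size is at least $H$. Let $\omega_*\le\omega(H)$ be its coefficient.

**Comparing the errors.** Put
$$\operatorname{err}(Q):=\sum_{p\in P}(1-w(p))\,\omega(n_Q(p))\,\|p-Q(p)\|,\qquad\Delta:=\sum_i\omega(|R_i|)\,|\phi(R_i)|.$$
The terms of $\operatorname{err}(Q_\zeta)$ and $\operatorname{err}(Q')$ agree, except for the points of $I$ and the points $p_x$ with $x\in\bigcup_iR_i$. Each point of $I$ has a term in $[0,\eta]$ in both sums. By (8) and the common sign of the $\phi(R_i)$,
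$$\Big|\lim_{\zeta\to0}\operatorname{err}(Q_\zeta)-\operatorname{err}(Q')\Big|\ge\Big|\sum_i\big(\omega(|R_i|)-\omega_*\big)\phi(R_i)\Big|-n\eta\ge\frac\Delta2-n\eta.\tag{9}$$

In both queries, every point other than the $p_x$ of this site is within distance $\eta$ of a center. Therefore
$$\lim_{\zeta\to0}\tilde\ell(P,Q_\zeta)+\tilde\ell(P,Q')\le2\sum_i|R_i|\,\omega(|R_i|)+4N\omega(H)+2n\eta.$$
Lemma 5 gives $\sum_i|R_i|\,\omega(|R_i|)\le2\Delta/\gamma$. Together with (8), it also gives
$$4N\omega(H)\le\lambda W\omega(H)\le\kappa\lambda\,\omega(\lambda)\le2\Delta/\gamma.$$
The coreset property, (9) and $\varepsilon\le\gamma/32$ now imply
$$\Delta/2-n\eta\le\varepsilon(6\Delta/\gamma+2n\eta)\le\Delta/4+2n\eta.$$
So $\Delta\le12n\eta<\gamma\,\omega(\lambda)/2$. This contradicts the bound $\Delta\ge\gamma\kappa\lambda\,\omega(\lambda)/2$ from Lemma 5. ∎

## D Lower bounds for arbitrary points

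Both proofs find a query at which the true loss jumps while the estimate does not. Write $\bar z$ for the projection of $z$ onto the plane $\Pi:=\operatorname{span}(e_1,e_2)$.

**Lemma 6.** Let $X\subset\Pi$ be a finite set of unit vectors, and let $x\in X$. Let $C,Q_0\subset\mathbb R^d$ be finite, with $\bar c\ne x$ for all $c\in C$. There are unit vectors $v\in\Pi$ arbitrarily close to $x$ such that $q:=x+v$ satisfies the following.

(a) Every $z$ with $\bar z=x$ is equidistant from $0$ and $q$.

(b) Every $z$ with $\bar z\in X\setminus\{x\}$ is strictly closer to $0$ than to $q$.

(c) No $c\in C$ is equidistant from $q$ and a point of $Q_0$.

*Proof.* We have $\|z-q\|^2-\|z\|^2=\|\bar z-q\|^2-\|\bar z\|^2$, which gives (a). For $v=x$ and $\bar z\in X\setminus\{x\}$, this difference is $4-4\langle x,\bar z\rangle>0$, so (b) holds for $v$ near $x$. Finally, $\|c-q\|^2=\|c-x\|^2+1-2\langle\bar c-x,v\rangle$ takes any given value for at most two unit vectors $v\in\Pi$. So (c) excludes only finitely many $v$. ∎

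### D.1 Proof of Lemma 1

Let $X$ consist of $n-1$ unit vectors within distance $1/4$ of $e_1$. Let $z:=20n\,e_1$ and $P:=X\cup\{z\}$. Suppose that some $x\in X$ is not in $C$. Take $v$ from Lemma 6, with $Q_0=\{0\}$ and $\|v-x\|<1/4$. Then $20n-2\le\|z-x-v\|<20n-1$.

Consider the queries $(0,\ x+(1+\zeta)v)$ for small $|\zeta|$. By (c), the partition of $C$ does not depend on $\zeta$, so the estimate is continuous at $\zeta=0$.

The second cluster of $P$ is $\{z\}$ for $\zeta>0$ and $\{z,x\}$ for $\zeta<0$. Since $\omega(2)<0.4$, the one-sided limits of the true loss satisfy $L^+\ge20n-2$ and $L^-\le0.4\cdot20n+n=9n$. A common value within $1\pm\frac13$ of both would force $L^+\le2L^-$, which fails for $n\ge2$. Hence $X\subseteq C$. ∎

### D.2 Proof of Theorem 3

Let $K$ and $\kappa$ be as in (7), and put
$$M:=\Big\lfloor\frac{\kappa}{100\,\varepsilon\,\omega(n)}\Big\rfloor,\qquad H:=\lfloor n/K\rfloor-2M.$$
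The hypotheses give $M\ge2\kappa$, $n/K\ge20n^{3/4}$ and $2M\le n^{3/4}$. Hence $H\ge\sqrt n$, and $\omega(H)\le4\omega(n)\le1/4$.

**The input.** Let $X\subset\Pi$ consist of $M$ unit vectors within distance $1/n$ of $e_1$. Use $K$ sites, translated by distinct multiples of $100e_1$. Before translation, a site contains the pair $x,\ x+\sqrt3e_3$ for every $x\in X$; these two points have norms $1$ and $2$. It also contains at least $H$ points within distance $1/n$ of $0$, so that $|P|=n$.

Suppose that $(C,w)$ is an $\varepsilon$-coreset with $|C|<KM/2$. The $KM$ pairs have distinct projections onto $\Pi$. So some site has $\kappa$ pairs whose projections $x_1,\dots,x_\kappa$ are not projections of points of $C$. Use the coordinates of that site.

**The queries.** Place a center at $0$. Place three centers at every other site, at its copies of $0$, $e_1$ and $e_1+\sqrt3e_3$. By (7), at least $\kappa$ centers remain. Place all but $\kappa$ of them so far away that they attract no point of $P\cup C$.

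Choose $q_i=x_i+v_i$ for $i=1,\dots,\kappa$ in turn by Lemma 6, with $v_i$ close to $x_i$ and $Q_0$ the set of centers already placed. The query $Q_\zeta$ is obtained by moving each $q_i$ to $q_i+\zeta(v_i+\sqrt3e_3)$.

At $\zeta=0$, the squared distance from this center to $x_i$ has derivative $2$, and the squared distance to $x_i+\sqrt3e_3$ has derivative $-4$. By (a) and (b), for small $|\zeta|$ its cluster is $\{x_i+\sqrt3e_3\}$ if $\zeta>0$, and $\{x_i\}$ if $\zeta<0$. All cluster sizes are thus the same on both sides of $\zeta=0$. By (c), no point of $C$ changes center. Hence $\tilde\ell_P((C,w),Q_\zeta)$ has equal one-sided limits.

**The jump.** Let $L^+$ and $L^-$ be the one-sided limits of the true loss, and let $\omega_*\le\omega(H)$ be the coefficient of the cluster of $0$. Then
$$L^+-L^-=\kappa(1-\omega_*)\ge3\kappa/4,\qquad L^\pm\le2\kappa+3M\omega(H)+1.$$
The coreset property gives
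$$L^+-L^-\le\varepsilon(L^++L^-)\le6\varepsilon\kappa+24\,\varepsilon M\omega(n)\le0.54\,\kappa,$$
a contradiction. Therefore $|C|\ge KM/2\in\Omega(k^2\log^2(n)/\varepsilon)$. ∎
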